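\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\arm}{\operatorname{arm}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\gp}[1]{\langle #1\rangle}
\newcommand{\acc}{\mathrm{acc}}

\begin{document}
\title{Armstrong teams for inclusion atoms -- how many are needed,
and when is one enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Armstrong teams for inclusion atoms}
\institute{}
\maketitle

\begin{abstract}
Over an unrestricted domain, every set of inclusion dependencies has an
Armstrong relation. H\"aggblom observed that this fails in the Boolean
setting. We determine the extent of the failure for atoms of unbounded arity
and every fixed number $d\geq 2$ of values. Over $N$ variables, $(d+1)^N$
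teams always suffice to refute all atoms that a given set does not entail, and
this bound is optimal up to a factor polynomial in $N$. Deciding whether a
single team suffices is NEXPTIME-complete, both with and without repetitions
of variables. For $d=2$, allowing Boolean constants makes the Armstrong team
unique whenever it exists, and the problem becomes EXPTIME-complete.

\keywords{Inclusion dependency \and Armstrong relation \and Bounded domain
\and Team semantics \and Computational complexity}
\end{abstract}

\section{Introduction}

An Armstrong relation for a set of dependencies satisfies the consequences of
the set and no other dependencies. It presents a specification by a single
example, which makes it useful in database design \cite{MR}. Inclusion
dependencies always have Armstrong relations when the supply of values is
unlimited \cite{FV}. We study what remains of this fact when the supply is
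fixed. We use team semantics, where relations are called teams and inclusion
dependencies are called inclusion atoms \cite{Galliani}.

H\"aggblom \cite{H} compares three classes of atoms in the Boolean setting:
repetition-free atoms, atoms with repetitions, and atoms with the constants
$\top$ and $\bot$. The same paper shows that Boolean Armstrong relations need
not exist. Take three yes/no columns and the assumption $p_1\subseteq p_2$. An
example that refutes $p_3\subseteq p_2$ has to keep $p_2$ constant, so it
cannot also refute $p_2\subseteq p_1$. At least two examples are therefore
needed. This raises two questions, which we answer for all three classes.
\begin{enumerate}[align=left]
\item[\textbf{How many teams can be needed?}] With $d$ values and $N$
variables, the maximum lies between $(d+1)^N/N^{O(1)}$ and $(d+1)^N$. The
lower bound is attained by an exponentially large set of repetition-free
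atoms. In particular, one may need exponentially more Boolean teams than there
are Boolean assignments. The proportion of sets that have an Armstrong team,
counted up to equivalence, is doubly exponentially small.

\item[\textbf{When is one team enough?}] For each fixed $d\geq2$, this is
NEXPTIME-complete to decide, with or without repetitions. Hence no criterion
with certificates checkable in polynomial time exists. For the most expressive
class, Boolean atoms with constants, the problem is instead EXPTIME-complete.
\end{enumerate}
All the lower bounds use atoms of unbounded arity.

Families of examples that jointly play the role of an Armstrong relation were
introduced for schema mappings as \emph{Armstrong bases} \cite{ACKT}. For
functional dependencies, the number of values in an Armstrong relation was
bounded in \cite{BDFS}, and existence over bounded domains has led to the
theory of Armstrong codes \cite{SS,CZZ}. For inclusion dependencies over a
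bounded domain, the example from \cite{H} is the only earlier result on these
questions known to us. The closest complexity results concern other problems.
Implication is PSPACE-complete over unrestricted domains \cite{CFP}, and it is
EXPTIME-complete for conditional inclusion dependencies with finite-domain
attributes \cite{MFB}. Satisfiability of propositional inclusion logic is also
EXPTIME-complete \cite{HKMV}. The last two results are for languages with
conditions or connectives, which we do not have.

Our proofs borrow two ideas. As in \cite{CFP}, we compute by permuting
variables. As in the study of poset dimension \cite{Y}, we encode graph
colouring by pairs of non-inclusions that cannot be witnessed together. The
main new difficulty is that an Armstrong team must refute \emph{every} atom
that is not entailed, including the exponentially many atoms that play no role
in the encoding.

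\Cref{sec prel} contains the definitions and the general upper bounds. We
bound the number of teams in \Cref{sec number}. The existence of a single
Armstrong team is treated without constants in \Cref{sec nexp} and with
constants in \Cref{sec bool}. Open problems are collected in \Cref{sec conc}.

\section{Preliminaries}\label{sec prel}

Fix $d\geq2$ and let $D=\{0,\dots,d-1\}$. Constants in $O$-notation may depend
on $d$. Let $V$ be a set of $N$ variables. A \emph{team} is a set of
assignments $s:V\longrightarrow D$. For a sequence $v$, let $V(v)$ be its set
of variables and let $T[v]=\{s(v)\mid s\in T\}$. For sequences $u,v$ of equal
length,
\[
T\models u\subseteq v\quad\text{if and only if}\quad T[u]\subseteq T[v].
\]
A tuple $c$ is \emph{missing at} $v$ if $c\notin T[v]$. Thus $u\subseteq v$
says that every tuple missing at $v$ is missing at $u$. We say that $T$
\emph{violates $u\subseteq v$ at} $c$ if $c\in T[u]\setminus T[v]$.

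We consider the three classes of \cite{H}. In a \emph{repetition-free} atom,
no variable occurs twice on the same side. Atoms \emph{with repetitions} have
no such restriction. For $d=2$, atoms \emph{with Boolean constants} may also
contain $\top$ and $\bot$, which always have the values $1$ and $0$.

A \emph{model} of a set $\Sigma$ of atoms is a team satisfying all its members.
We write $\Sigma\models_d\sigma$, and say that $\Sigma$ \emph{entails}
$\sigma$, if every model satisfies $\sigma$. We write $\Sigma\vdash\sigma$ if
$\sigma$ is derivable, within the class considered, by reflexivity,
transitivity and \emph{selection}. Selection derives
$u_{i_1}\dots u_{i_k}\subseteq v_{i_1}\dots v_{i_k}$ from $u\subseteq v$.
These rules are sound for any number of values.

\begin{definition}
Fix $V$, $d$ and a class of atoms containing $\Sigma$. An \emph{Armstrong
basis} for $\Sigma$ is a nonempty family of models of $\Sigma$ such that every
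atom over $V$ in the class that $\Sigma$ does not entail fails in some member.
The least size of an Armstrong basis is denoted by $\arm(\Sigma)$. The member
of a one-element Armstrong basis is an \emph{Armstrong team}.
\end{definition}

\begin{remark}\label{rem H}
It is stated in \cite[Theorem 2]{H} that the usual rules remain complete with
two values. This is not so. Two Boolean triples with equally many ones are
rotations of each other, and hence
$p_1p_2p_3\subseteq p_2p_3p_1\models_2 p_1p_2p_3\subseteq p_2p_1p_3$. The team
$\{012,120,201\}$ shows that this fails with three values. We therefore work
with $\models_d$ and do not use the completeness or complexity results of
\cite{H}. The example in the introduction is unaffected.
\end{remark}

A \emph{cube} is the set of all assignments extending a given partial
assignment. The next lemma uses the standard computation of largest models as
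greatest fixed points, cf.\ \cite{GH}.

\begin{lemma}\label{upper}
In each of the three classes, $\arm(\Sigma)\leq(d+1)^N$. Given $V$, $\Sigma$
and a team $T$, whether $T$ is an Armstrong team for $\Sigma$ can be decided
in time exponential in the size of $V$ and $\Sigma$.
\end{lemma}

\begin{proof}
Let $B$ be the empty set or a cube other than $D^V$. There are $(d+1)^N$ such
sets. Atoms are preserved under unions, so $\Sigma$ has a largest model $T_B$
disjoint from $B$. Suppose that a model $T'$ violates $u\subseteq v$ at $c$.
Then $B=\{s\mid s(v)=c\}$ is one of our sets and $T'\subseteq T_B$, so $T_B$
also violates $u\subseteq v$ at $c$. Hence the teams $T_B$ form an Armstrong
basis.

To compute $T_B$, start from the complement of $B$. Repeatedly delete an
assignment $s$ for which there is $u\subseteq v\in\Sigma$ such that $s(u)$ is
missing at $v$. Up to equivalence, an atom is determined by its set of pairs
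$(u_i,v_i)$, so there are at most $2^{(N+2)^2}$ atoms. For each of them we
check that it holds in $T$ exactly if it holds in all $T_B$.
\qed\end{proof}

A permutation $\theta$ of positions acts on sequences of variables or values
by $(\theta w)_{\theta(i)}=w_i$. We identify a graph on positions with the set
of transpositions of its edges. The following observation lets us prescribe
where an atom can be violated.

\begin{lemma}\label{pin}
Let $\Gamma$ be a graph on the positions of $u\subseteq v$, and let
$T\models\tau u\subseteq v$ for all $\tau\in\Gamma$. If $T$ violates
$u\subseteq v$ at $c$, then $c$ is a proper colouring of $\Gamma$.
\end{lemma}

\begin{proof}
Let $s\in T$ and $s(u)=c$. If $\tau c=c$ for some $\tau\in\Gamma$, then
$c=s(\tau u)\in T[v]$.
\qed\end{proof}

\section{The number of teams}\label{sec number}

The bound of \Cref{upper} spends one team on each cube. We show that this is
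essentially unavoidable, already in the weakest class.

\begin{theorem}[Size of Armstrong bases]\label{size}
For every $d\geq2$ there is a constant $C$ such that, for all sufficiently
large $N$, some set $\Sigma$ of repetition-free atoms over $N$ variables has
$\arm(\Sigma)\geq(d+1)^N/N^C$. The bound holds in each of the three classes.
\end{theorem}

\begin{proof}
We associate an atom $\sigma_a$ with each cube $a$ in a large family. A gadget
on $O(\log N)$ variables will record a binary name of the cube at which a
violation takes place, and different names will contradict each other.

\smallskip\noindent\emph{The gadget.}
Let $m$ be least such that $2^{2^m}\geq(d+1)^N$, and let $r=2m+d$. Reserve
variables $y=y_1\dots y_r$, $m$ pairs of \emph{index variables}, and variables
$p_0,\dots,p_{d-1},g$. For $\ell\in\{0,1\}^m$, let $t_\ell$ list the index
pairs, with the $i$th pair reversed when $\ell_i=1$, followed by
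$p_0\dots p_{d-1}$. For $j\in D$, let $f_{\ell,j}$ be $t_\ell$ with $p_j$
replaced by $g$. Let $e\in D^r$ be $(01)^m$ followed by $0,1,\dots,d-1$.

\smallskip\noindent\emph{The cubes.}
Let $X$ consist of $(d+1)h$ further variables, with $h$ as large as possible.
Then $|X|=N-O(\log N)$. Fix a sequence $z$ of $dh$ distinct variables from
$X$, and let $c=0^h1^h\dots(d-1)^h$. Let $A$ be the set of partitions
$a=(X_0,\dots,X_{d-1},X_*)$ of $X$ into parts of size $h$ such that
$z_1,z_2,z_3\in X_*$. By Stirling's formula,
\[
|A|=\frac{((d+1)h-3)!}{(h!)^d\,(h-3)!}\geq\frac{(d+1)^N}{N^{O(1)}}.
\]
Give the elements $a\in A$ distinct names $(a_\ell)_{\ell\in\{0,1\}^m}$ with
$a_\ell\in\{0,1\}$. Let $w_a$ list $X_0,\dots,X_{d-1}$ in this order, let
$v_a=w_ay$, and let $\sigma_a$ be $zy\subseteq v_a$.

Let $\Gamma$ join two positions of $ce$ if they carry different values and at
least one of them belongs to $e$. The last $d$ positions form a clique, and
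every other position is adjacent to $d-1$ of them. So the proper
$d$-colourings of $\Gamma$ are the $d!$ tuples $\kappa(ce)$ obtained by
renaming the values with $\kappa\in\Sym(D)$. The set $\Sigma$ consists of the
following atoms, for all $a$, $\ell$ and $j$.
\begin{enumerate}[label=(\arabic*)]
\item $\tau(zy)\subseteq v_a$, for $\tau\in\Gamma$.
\item $zy\subseteq zt_\ell$.
\item $zf_{\ell,j}\subseteq v_a$, provided that $\min(j,1)=a_\ell$.
\end{enumerate}

\smallskip\noindent\emph{A model violates at most $d!$ of the atoms
$\sigma_a$.}
By (1) and \Cref{pin}, violations take place at tuples $\kappa(ce)$. Suppose
that a model $T$ violates $\sigma_a$ and $\sigma_b$ at the same $\kappa(ce)$,
where $a\neq b$. Choose $\ell$ with $a_\ell\neq b_\ell$. By (3), $\kappa(ce)$
is missing at $zf_{\ell,j}$ for every $j\in D$. By (2), some $s\in T$ has
$s(zt_\ell)=\kappa(ce)$. The variables $p_0,\dots,p_{d-1}$ take all $d$ values
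in $s$, so $s(g)=s(p_j)$ for some $j$. Then $s(zf_{\ell,j})=\kappa(ce)$, a
contradiction.

\smallskip\noindent\emph{No $\sigma_a$ is entailed.}
Call $s$ \emph{critical} if $s(z)$ has $h-1$, $h$ or $h+1$ zeros. Let
$s\in T_a$ if and only if
\begin{enumerate}[label=(\roman*)]
\item $s(v_a)\neq ce$, and
\item if $s$ is critical, then $s(zy)=ce$, and for some $\ell$ we have
$s(t_\ell)=e$ and $s(g)=1-a_\ell$.
\end{enumerate}
The sequence $w_a$ is as long as $z$ and omits $z_1$, so it contains a
variable outside $z$. Using this variable, we can meet (i) whatever the values
of $z$ and the gadget are. It follows that $ce\in T_a[zy]$, so $T_a$ violates
$\sigma_a$. It also follows that $T_a$ satisfies (2): given $s\in T_a$ and
$\ell$, keep the values of $zy$, give $t_\ell$ the value $s(y)$, give $g$ the
value $1-a_\ell$, and meet (i).

Now prescribe a value for $v_b$, where $b\in A$. If $V(w_b)\neq V(w_a)$, we
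can meet (i) using a variable of $w_a$ outside $w_b$. If $V(w_b)=V(w_a)$, then
(i) holds for all prescribed values but one. The variables $z_1,z_2,z_3$ occur
in neither $v_a$ nor $v_b$ and give four choices for the number of zeros in
$z$, so we can also make the assignment non-critical. Hence any tuple missing
at $v_b$ has the form $c'e$, where $c'$ is a rearrangement of $c$, and $c'=c$
exactly if $b=a$. We check that $c'e$ is missing at the left-hand sides of (1)
and (3) for $b$. Let $s\in T_a$.

Suppose that $s(\tau(zy))=c'e$. Then $s(z)$ differs from $c'$ in at most one
position, so $s$ is critical and $\tau(c'e)=ce$. Distinct rearrangements
differ in at least two positions, so $c'=c$. Then $\tau(ce)=ce$, contradicting
$\tau\in\Gamma$.

Suppose that $s(zf_{\ell,j})=c'e$ with $\min(j,1)=b_\ell$. Then $s$ is
critical, so $c'=c$ and $b=a$. The index variables show that (ii) holds with
this same $\ell$. Hence $j=s(g)=1-a_\ell$, a contradiction.

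Thus $T_a$ is a model of $\Sigma$. Every Armstrong basis must violate all the
repetition-free atoms $\sigma_a$, so it has at least $|A|/d!$ members.
\qed\end{proof}

Call two sets of atoms \emph{equivalent} if they have the same models.

\begin{corollary}
For fixed $d$ and large $N$, each of the three classes contains at least
$2^{(d+1)^N/N^C}$ pairwise inequivalent sets over $N$ variables. Up to
equivalence, at most $2^{d^N}$ sets have an Armstrong team.
\end{corollary}

\begin{proof}
In the proof above, $T_a\models\sigma_b$ for $b\neq a$, since (ii) makes $c'e$
missing at $zy$ when $c'\neq c$. So the sets
$\Sigma\cup\{\sigma_b\mid b\in B\}$ with $B\subseteq A$ are pairwise
inequivalent. There are $2^{d^N}$ teams, and sets with a common Armstrong team
are equivalent.
\qed\end{proof}

\section{Armstrong teams with and without repetitions}\label{sec nexp}

A Boolean circuit with $2k$ inputs describes a graph $H$ on $\F^k$, whose
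edges are the accepted pairs. We may assume that $H$ is undirected and has no
loops. Deciding whether $H$ is $3$-colourable is NEXPTIME-complete
\cite{PY,KP}. Adding vertices adjacent to all others, and padding with
isolated vertices, gives the same for every fixed number of colours above
three. We show that $\arm$ can compute the chromatic number $\chi(H)$ up to
scaling.

\begin{theorem}[Reduction]\label{reduction}
Fix $d\geq2$ and either the repetition-free class or the class with
repetitions. From a circuit describing $H$, one can compute in polynomial time
a set $V$ and a set $\Sigma$ of atoms in the class such that
\[
\arm(\Sigma)=\lceil\chi(H)/(d!)^2\rceil.
\]
Moreover, $\Sigma\models_d\sigma$ if and only if $\Sigma\vdash\sigma$, for
every atom $\sigma$ over $V$ in the class.
\end{theorem}

The atoms of $\Sigma$ will be the transitions of an automaton labelled by
permutations. Each vertex $a$ of $H$ gets an atom $\sigma_a$, and the tuple at
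which $\sigma_a$ is violated gives the colour of $a$.

\subsection{The construction}

We assume that gates have at most two inputs and that the output of the
circuit is the output of a gate. A \emph{port} is a pair consisting of a gate
and one of its input or output wires. Let $P$ be the set of ports. The state
set $Q$ of the automaton contains an initial state $\alpha$, a final state
$\omega$, and states $r_{i,\varepsilon}$ for $1\leq i\leq k$ and
$\varepsilon\in\{0,1\}$. It also contains the inner states of a chain from
$\alpha$ to $\omega$ that has one stage for each wire and one for each gate.

\subsubsection{Positions and words.}
Let $G_0=\F^k\times\F^k\times\F^P$ and $G=G_0\times\F^Q$, and let $m$ be the
dimension of $G$. We write $\gp{a,b}$ for $(a,b,0)\in G_0$, and
$\lambda_q\in G$ for the unit vector of the state $q$. Let $L=C_0m^6$, where
$C_0$ is a sufficiently large multiple of $20$ depending only on $d$.

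There are $n=2(m+d)L$ positions. Each coordinate of $G$ has a \emph{block} of
$L$ pairs of positions. In addition there are two \emph{palettes} of $dL$
positions each. An element $g\in G$ acts by swapping every pair in the blocks
of its nonzero coordinates. We regard $G$ as a group of permutations and write
it multiplicatively.

A \emph{word} is an element of $D^n$, and distance means Hamming distance. Let
$c^\circ$ be a word that has $01$ on every pair and has each value $L$ times
on each palette. The \emph{first part} of a word consists of the blocks and
the first palette, and the \emph{second part} is the second palette. A
\emph{colour} is a pair $\kappa\in\Sym(D)^2$, which acts by renaming the
values in the two parts separately. Colours commute with $G$. Different
colours disagree on at least $2L$ palette positions of $c^\circ$, and
different elements of $G$ disagree on a whole block. Therefore
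\begin{equation}\label{sep}
(\kappa,g)\neq(\kappa',g')\quad\Longrightarrow\quad
\operatorname{dist}(\kappa gc^\circ,\kappa'g'c^\circ)\geq2L.
\end{equation}

For a vertex $a$, let $c_a=\gp{0,a}c^\circ$. Let $\Gamma_a$ join two positions
if they are in the same part, carry different values in $c_a$, and at least
one of them is in a palette. The proper $d$-colourings of $\Gamma_a$ are
exactly the words $\kappa c_a$. Whether a given pair of positions is an edge
of $\Gamma_a$ depends on at most one bit of $a$.

\subsubsection{The automaton.}
The stage of a wire has two parallel transitions. One is labelled $\id$. The
other is labelled by the vector that has $1$ at all ports of the wire and, if
the wire is one of the $2k$ inputs, at the corresponding coordinate of
$\F^k\times\F^k$. The stage of a gate has one transition for each row of its
truth table, labelled by that row written into the ports of the gate. For the
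output gate we keep only the rows with output $1$. A path along the chain thus
chooses a value for each wire and a row for each gate. The ports cancel
exactly if these choices form an accepting computation.

Let $\mathbf e_j$ be the $j$th unit vector of $\F^k$. For every transposition
$\tau$ that belongs to all $\Gamma_a$ with $a_i=\varepsilon$, add a transition
from $\alpha$ to $r_{i,\varepsilon}$ labelled $\tau$. At $r_{i,\varepsilon}$,
add loops labelled $\gp{\mathbf e_j,\mathbf e_j}$ for $j\neq i$, and a
transition to $\omega$ labelled
$\gp{\varepsilon\mathbf e_i,\varepsilon\mathbf e_i}$.

Let $W(q,p)$ be the set of products $\theta_l\cdots\theta_1$ of the successive
labels $\theta_1,\dots,\theta_l$ of paths from $q$ to $p$, including the empty
path when $q=p$. The following properties can be read off from the definition.
\begin{enumerate}[label=(W\arabic*),align=left]
\item Each element of $W(q,p)$ is uniquely of the form $g\tau$, where
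$g\in G_0$ and $\tau$ is the identity or a transposition.
\item $W(\alpha,\omega)$ consists of all $\gp{a,a}\tau$ with
$\tau\in\Gamma_a$, together with some elements of $G_0$. It contains
$\gp{a,b}$ exactly if $ab$ is an edge of $H$.
\item For fixed $q,p,g$, the transpositions $\tau$ with $g\tau\in W(q,p)$ lie
in a single graph $\Gamma_a$. If there is such a transposition, then
$q=\alpha$ and $g'g=\gp{a,a}$ for some vertex $a$ and some
$g'\in W(p,\omega)$.
\item No transition leaves $\omega$.
\end{enumerate}

\subsubsection{The atoms.}
Let $V=\{x_0,\dots,x_n\}$ and $x=x_1\dots x_n$, and identify $Q$ with a subset
of $\{1,\dots,n\}$. For $q\in Q$, obtain $v_q$ from $x$ by first replacing
$x_q$ with $x_0$ and then applying $\lambda_q$. So $v_q$ lists
$V\setminus\{x_q\}$, and
\begin{equation}\label{near}
s(v_q)=c\quad\Longrightarrow\quad
\operatorname{dist}(s(x),\lambda_qc)\leq1.
\end{equation}
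We write $[q,\theta,p]$ for the atom $\theta^{-1}v_p\subseteq v_q$. It says
that if $c$ is missing at $v_q$, then $\theta c$ is missing at $v_p$. From
$[q,\theta,p]$ and $[p,\theta',p']$ we can derive $[q,\theta'\theta,p']$. Let
$\sigma_a=[\alpha,\gp{a,a},\omega]$.

Call a set of variables \emph{free} unless it is $V$ or $V\setminus\{x_q\}$
for some $q\in Q$. Call a repetition-free sequence free if its set of
variables is free. The set $\Sigma$ consists of the following atoms.
\begin{enumerate}[label=(\arabic*)]
\item $[q,\theta,p]$, for each transition from $q$ to $p$ labelled $\theta$.
\item For each free set of size $n$ or $n-1$, with a fixed enumeration $y$,
all atoms $y'\subseteq y$ in the class such that $y'$ differs from $y$ in at
most two positions.
\end{enumerate}
It can be computed in polynomial time.

\begin{lemma}\label{derive}
$\Sigma$ derives $[q,\theta,p]$ for all $\theta\in W(q,p)$. It also derives
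every atom in the class whose right-hand side is free.
\end{lemma}

\begin{proof}
The first claim follows by composing the atoms (1). For the second, by
selection it suffices to derive $F(y)\subseteq y$, where $y$ is as in (2),
$Y=V(y)$, and $F:Y\longrightarrow V$ is any map (injective in the
repetition-free class).

Suppose that $u\subseteq y$ is derivable, $V(u)\subseteq Y$, and
$f(y)\subseteq y$ is an atom (2). Selection gives $f(u)\subseteq u$, so
$f(u)\subseteq y$ is derivable. Every permutation of $Y$ is a product of
transpositions. Every map $Y\longrightarrow Y$ is a product of transpositions
and maps that change a single element. This settles the case
$F(Y)\subseteq Y$. In general, $F(Y)\setminus Y$ has at most two elements, and
$Y\setminus F(Y)$ has at least as many. Use elements of $Y\setminus F(Y)$ as
stand-ins for those of $F(Y)\setminus Y$, and replace them by one final atom
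(2).
\qed\end{proof}

\begin{lemma}\label{colourable}
For every model $T$ of $\Sigma$, the vertices $a$ with
$T\not\models\sigma_a$ induce a $(d!)^2$-colourable subgraph of $H$.
\end{lemma}

\begin{proof}
By (W2) and \Cref{pin}, $T$ can violate $\sigma_a$ only at a word
$\kappa c_a$. Give $a$ such a colour $\kappa$. Then $\kappa c_a$ is missing at
$v_\alpha$, while $\gp{a,a}\kappa c_a=\kappa\gp{a,0}c^\circ$ is not missing at
$v_\omega$. Suppose that a neighbour $b$ of $a$ has the same colour. Then
$\kappa c_b$ is missing at $v_\alpha$ and $\gp{a,b}\in W(\alpha,\omega)$. So
$\gp{a,b}\kappa c_b=\kappa\gp{a,0}c^\circ$ is missing at $v_\omega$, a
contradiction.
\qed\end{proof}

\subsection{Teams from colourings}

For the converse, we remove a sparse set of assignments from $D^V$. Some
removals come from a colouring and refute the atoms $\sigma_a$. The others
come from \emph{seeds} and refute the unrelated atoms. Seeds are kept apart by
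their \emph{zero count}, the number of zeros in a word, which no permutation
of positions can change.

\begin{lemma}\label{seeds}
There are pairwise disjoint sets $Z_q$ of words, for $q\in Q$, whose members
we call seeds, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every seed is within distance $L/10$ of $c^\circ$.
\item The zero counts of $c^\circ$ and of all the seeds differ pairwise by at
least $4$.
\item For each $q$, any prescription of values at four positions is met by a
seed in $Z_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $L/20$ positions of $c^\circ$ uniformly at random and redraw their
values uniformly. A given prescription is met with probability at least
$(L/(40nd))^4=(80d(m+d))^{-4}$. There are at most $(dn)^4$ prescriptions. By
the union bound, some $R=O(m^4\log n)$ words of this kind meet them all. Since
$|Q|\leq m$ and $C_0$ is large, $35R|Q|\leq L/20$.

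Divide the $L$ zeros of $c^\circ$ in the first palette into five zones of size
$L/5$. Each of our $R$ words has at least $L/20$ zeros in each zone. For each
word, each state $q$ and each zone in turn, form a seed for $Z_q$ by changing
at most $L/20$ zeros in that zone to ones. The earlier seeds and $c^\circ$
exclude at most $35R|Q|$ zero counts, so the number of changes can be chosen
to preserve (b). Property (a) is clear. Property (c) holds because any four
positions avoid one of the zones.
\qed\end{proof}

Let $\varphi$ be a proper colouring of an induced subgraph of $H$ with colours
in $\Sym(D)^2$. Call the words $\varphi(a)c_a$ \emph{planted}, and let
$Z_\varphi$ be the set of planted words. Define
\begin{align*}
M_p&=\{0^n\}\cup W(\alpha,p)Z_\varphi\cup\bigcup_{q\in Q}W(q,p)Z_q,\\
T_\varphi&=\{s\mid s(v_p)\notin M_p\text{ for all }p\in Q\}.
\end{align*}
The zero count of a planted word is either $2L$ or that of $c^\circ$, namely
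$(m+2)L$. By (a) and (b), the zero count of a word in $M_p$ therefore tells
whether it is $0^n$, comes from a planted word, or comes from a particular
seed. The counts in different cases differ by at least $4$.

\begin{lemma}\label{model}
In $T_\varphi$, the words missing at $v_p$ are exactly those in $M_p$, and
nothing is missing at a free sequence. Hence $T_\varphi$ is a model of
$\Sigma$.
\end{lemma}

\begin{proof}
The complement of $T_\varphi$ is the union of the \emph{lines}
$\{s\mid s(v_p)=c\}$ with $c\in M_p$. The lines with $c=0^n$ form a
\emph{star} through the all-zero assignment. We show that any two distinct
lines, not both in the star, are at distance at least $2$.

Let the lines be given by $(p,c)$ and $(p',c')$. By \eqref{near}, we are done
if $\lambda_pc$ and $\lambda_{p'}c'$ are at distance at least $4$. Suppose
that they are not. By their zero counts, $c$ and $c'$ come from the same seed
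or both come from planted words. By (W1) and (a), $c$ is within distance
$L/10+2$ of a word $\kappa gc^\circ$ with $g\in G_0$, where $\kappa$ is the
colour of the planted word, or the identity in the case of a seed. Likewise
$c'$ is that close to some $\kappa'g'c^\circ$. Now \eqref{sep} gives
$\kappa=\kappa'$ and $\lambda_pg=\lambda_{p'}g'$, and hence $p=p'$. Moreover,
$c$ and $c'$ are rearrangements of the same word, namely the seed or
$\kappa c^\circ$. So they differ in at least two positions, and the two lines
are at distance at least $2$.

Join two assignments if they are at distance $1$. We have shown that the
connected components of the complement of $T_\varphi$ are the star and the
remaining lines. Cubes are connected, so a cube disjoint from $T_\varphi$ lies
in one component. Each assignment in the star has at most one nonzero value,
and this is at some $x_q$ with $q\in Q$. It follows that the only cubes with
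more than one element that are disjoint from $T_\varphi$ are the listed lines.
This proves the first sentence. The atoms (2) hold because their right-hand
sides are free. The atoms (1) hold because $\theta M_q\subseteq M_p$ for every
transition from $q$ to $p$ labelled $\theta$.
\qed\end{proof}

\begin{lemma}\label{violates}
If $\varphi(a)$ is defined, then $T_\varphi\not\models\sigma_a$.
\end{lemma}

\begin{proof}
Let $\kappa=\varphi(a)$, so $\kappa c_a\in M_\alpha$. Suppose that
$\gp{a,a}\kappa c_a=\kappa\gp{a,0}c^\circ$ is in $M_\omega$. By its zero
count, it equals $g\tau\varphi(b)c_b$ for some $b$ and some
$g\tau\in W(\alpha,\omega)$. It is then within distance $2$ of
$\varphi(b)g\gp{0,b}c^\circ$, so \eqref{sep} gives $\varphi(b)=\kappa$ and
$g=\gp{a,b}$. We apply (W2). If $\tau=\id$, then $ab$ is an edge, although
$\varphi$ is proper. Otherwise $a=b$ and $\tau\in\Gamma_a$. Then
$\tau\kappa c_a=\kappa c_a$, although $\kappa c_a$ is a proper colouring of
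$\Gamma_a$.
\qed\end{proof}

The next lemma accounts for all other atoms.

\begin{lemma}\label{others}
Let $\sigma$ be an atom in the class with $T_\varphi\models\sigma$. Then
$\Sigma\vdash\sigma$, or $\Sigma\cup\{\sigma\}\vdash\sigma_a$ for some vertex
$a$.
\end{lemma}

\begin{proof}
Let $\sigma$ be $u\subseteq v$. If $v_i=v_j$ for some $i\neq j$, then the
variables $u_i,u_j$ have equal values throughout $T_\varphi$. Two distinct
variables form a free sequence, so $u_i=u_j$, and we can delete position $j$.
We may thus assume that $v$ is repetition-free. If $v$ is free, \Cref{derive}
applies. Two cases remain.

\smallskip\noindent\emph{Case 1: $V(v)=V\setminus\{x_q\}$ with $q\in Q$.}
Reorder the atom so that $v=v_q$. The word $0^n$ is missing at $v_q$ and hence
at $u$, so $V(u)$ is not free. Since $u$ has length $n$, it is repetition-free
and $\sigma=[q,\theta,p]$ for some $\theta$ and $p$. Thus
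$\theta M_q\subseteq M_p$.

For each $z\in Z_q$, the word $\theta z\in M_p$ has the zero count of $z$.
Hence $\theta z=g_z\tau_zz$ for some $g_z\tau_z\in W(q,p)$. For
$z,z'\in Z_q$, property (a) gives
$\operatorname{dist}(\theta z,\theta z')\leq L/5$, and so
\[
\operatorname{dist}(g_zc^\circ,g_{z'}c^\circ)\leq L/5+2(L/10+2)<2L.
\]
By \eqref{sep}, all $g_z$ equal a single $g$. Let $\rho=g^{-1}\theta$. Then
$\rho z=\tau_zz$ for all $z\in Z_q$. So either $\rho z=z$, or $\tau_z$ is a
transposition and $\rho z$ differs from $z$ in exactly its two positions. We
use (c) to determine $\rho$.
\begin{itemize}
\item Suppose that $\rho$ moves at least four positions. If it has a cycle of
length at least four, prescribe $0,1,0,1$ at four consecutive positions of the
cycle. Otherwise, prescribe $0,1$ in each of two nontrivial cycles. In both
cases $\rho z$ and $z$ differ in at least three positions, which is
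impossible.
\item Suppose that $\rho$ is a $3$-cycle. If $d\geq3$, prescribing three
distinct values gives three differences. If $d=2$, prescribing $100$, $010$
and $001$ shows that all three transpositions of its positions occur as
$\tau_z$. This contradicts (W3), since the graphs $\Gamma_a$ are bipartite for
$d=2$.
\item If $\rho$ is a transposition, prescribe different values at its two
positions. Then $\tau_z=\rho$, so $\theta\in W(q,p)$ and $\Sigma\vdash\sigma$.
\item If $\rho=\id$, then $\theta=g$. Take any $z\in Z_q$. If $\tau_z=\id$,
then $\theta\in W(q,p)$ and $\Sigma\vdash\sigma$. Otherwise, (W3) gives
$q=\alpha$ and $g'\in W(p,\omega)$ with $g'g=\gp{a,a}$. Composing $\sigma$
with $[p,g',\omega]$ yields $\sigma_a$.
\end{itemize}
If $q=\omega$, then (W4) forces $p=\omega$ and $g_z=\tau_z=\id$. In that case
$\theta=\id$ and $u=v$.

\smallskip\noindent\emph{Case 2: $V(v)=V$.}
Delete the position at which $v$ has $x_\omega$. By Case 1, $u$ and $v$ agree
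at all other positions. Suppose that $u$ has some $x_j\neq x_\omega$ at the
deleted position. Choose $q\in Q\setminus\{\omega,j\}$ and delete instead the
position at which $v$ has $x_q$. The resulting atom holds in $T_\varphi$,
falls under Case 1, and has $x_j$ twice on the left. We have seen that this is
impossible. Hence $u=v$.
\qed\end{proof}

\begin{proof}[of \Cref{reduction}]
Let $t=\lceil\chi(H)/(d!)^2\rceil$. Divide the classes of an optimal colouring
of $H$ into $t$ groups of at most $(d!)^2$ classes. This gives partial
colourings $\varphi_1,\dots,\varphi_t$ whose domains cover $H$. By
\Cref{model,violates}, the teams $T_{\varphi_i}$ are models of $\Sigma$, and
each $\sigma_a$ fails in one of them. An atom $\sigma$ that holds in all of
them therefore cannot derive any $\sigma_a$ together with $\Sigma$. By
\Cref{others}, $\Sigma\vdash\sigma$. So these teams form an Armstrong basis,
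and entailment from $\Sigma$ coincides with derivability.

Conversely, no $\sigma_a$ is entailed, so each fails in some member of any
Armstrong basis. By \Cref{colourable}, a basis of size $t'$ gives
$\chi(H)\leq t'(d!)^2$.
\qed\end{proof}

\begin{theorem}[Complexity]\label{nexp}
Fix $d\geq2$. Given $V$ and a set $\Sigma$ of atoms over $V$, deciding whether
$\Sigma$ has an Armstrong team is NEXPTIME-complete, both in the
repetition-free class and in the class with repetitions.
\end{theorem}

\begin{proof}
For membership, guess a team and apply \Cref{upper}. Hardness follows from
\Cref{reduction}, since $(d!)^2\geq4$.
\qed\end{proof}

The result does not depend on restricting entailment to $d$ values. It also
applies to the Armstrong relations of \cite{FV}.

\begin{corollary}
Fix $d\geq2$. Given a set of repetition-free inclusion dependencies over one
relation schema, it is NEXPTIME-complete to decide whether some relation with
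at most $d$ values satisfies exactly those repetition-free inclusion
dependencies that the set entails over unrestricted domains.
\end{corollary}

\begin{proof}
Unrestricted entailment is in PSPACE \cite{CFP}, so we can guess a team and
check every atom. It lies between $\vdash$ and $\models_d$, which coincide for
the sets $\Sigma$ of \Cref{reduction}.
\qed\end{proof}

\section{Armstrong teams with Boolean constants}\label{sec bool}

Let $d=2$ and allow constants. The hardness in \Cref{sec nexp} comes from the
choice of the tuples at which atoms are violated. Constants remove this
choice, since they let an atom name a single assignment. Fix an enumeration
$x$ of $V$. For a partial assignment $\beta$, let $x[\beta]$ be $x$ with each
variable in the domain of $\beta$ replaced by the corresponding constant. Then
$x[\beta]\subseteq x$ says that the team is closed under overwriting by
$\beta$.

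\begin{lemma}\label{unique}
A set $\Sigma$ of atoms with Boolean constants has at most one Armstrong team.
If $\Sigma$ has a nonempty model, the only candidate is the intersection of
its nonempty models. Otherwise, $\emptyset$ is its Armstrong team.
\end{lemma}

\begin{proof}
The last claim is clear. If $\Sigma$ has a nonempty model, it does not entail
$\top\subseteq\bot$, so an Armstrong team $T$ is nonempty. A nonempty team
contains $s$ exactly if it satisfies $x[s]\subseteq x$. Hence $s\in T$ if and
only if $\Sigma\models_2x[s]\subseteq x$, which holds if and only if $s$
belongs to every nonempty model.
\qed\end{proof}

For the lower bound we use alternating computation in the following form. A
\emph{program} has $k$ memory bits, a finite set of states including
$q_\acc$, and two kinds of rules. Its \emph{accepted} configurations form the
least set that contains $(q_\acc,\mu)$ for all $\mu\in\{0,1\}^k$ and is closed
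under the rules.
\begin{itemize}
\item A rule $(q_1,i,\varepsilon,\varepsilon',q_2)$ says: if $(q_1,\mu)$ is
accepted and $\mu_i=\varepsilon$, then $(q_2,\mu')$ is accepted, where $\mu'$
is $\mu$ with bit $i$ set to $\varepsilon'$.
\item A rule $(q_1,q_2,q_3)$ says: if $(q_1,\mu)$ and $(q_2,\mu)$ are
accepted, then so is $(q_3,\mu)$.
\end{itemize}
Deciding whether a given \emph{goal} $(q^*,\mu^*)$ is accepted is
EXPTIME-hard, because alternating polynomial space equals EXPTIME \cite{CKS}.
Indeed, take a machine with a binary tape alphabet whose universal steps are
binary and leave the tape unchanged. Store the head position in the state and
read the transitions backwards. We assume that the rules
$(q_\acc,i,\varepsilon,1-\varepsilon,q_\acc)$ are present, which does not
change the accepted configurations.

\begin{lemma}\label{full}
From a program and a goal, one can compute in polynomial time a set $\Sigma$
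of atoms with Boolean constants such that $D^V$ is a model of $\Sigma$, and it
is the only nonempty model if and only if the goal is accepted.
\end{lemma}

\begin{proof}
Call the assignments outside a team \emph{dead}. We arrange that a single dead
assignment makes the codes of all accepted configurations dead.

\smallskip\noindent\emph{Coding.}
Add an auxiliary state $\rho$ for each rule $\rho=(q_1,q_2,q_3)$. A
\emph{flag} $F$ is a pair of variables $F^1F^2$. It is \emph{on} if $F^1=1$
and \emph{off} if $F^1F^2=01$. There is a flag for each state, and there are
flags $(i,0)$ and $(i,1)$ for each memory bit. Three further variables $z,o,g$
complete $V$.

For a state $q$, a memory content $\mu$ and a pattern
$\xi\in\{01{*},\,{*}10,\,0{*}1\}$, let $[q,\mu,\xi]$ be the cube in which the
flags $q$ and $(i,\mu_i)$, for all $i$, are on, the other flags are off, and
$zog$ matches $\xi$. An assignment is \emph{legal} if it lies in one of these
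cubes. In a legal assignment, $zog\in\{010,011,110,001\}$, and $F^2=0$ implies
that $F$ is on.

\smallskip\noindent\emph{Required cubes.}
The illegal assignments form a union of polynomially many cubes. These express
that a flag has the value $00$, that two or none of the state flags are on,
that both or neither of $(i,0),(i,1)$ are on, or that $zog$ has one of the
other four values. Call these cubes and $[q^*,\mu^*,01{*}]$ \emph{required}.
For a required cube given by $\beta$, put into $\Sigma$ the atoms
$x[\beta']\subseteq x$, where $\beta'$ ranges over the extensions of $\beta$
by one variable. A nonempty team satisfies these atoms exactly if it contains
the cube. So in a nonempty model, dead assignments are legal and lie outside
the goal cube.

\smallskip\noindent\emph{Instructions.}
An \emph{instruction} consists of a permutation $\pi$ of $V$, a set
$U\subseteq V$, and some tests of the form $y=\varepsilon$ or $y=y'$. The
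variables $y$ on the left of the tests are distinct and are called
\emph{released}. The variables $y'$ are not released, and no test mentions
$U$. The atom of the instruction lists $V\setminus U$ on its right-hand side.
Opposite $y$, its left-hand side has the constant for $\varepsilon$ if there
is a test $y=\varepsilon$, has $\pi(y')$ if there is a test $y=y'$, and has
$\pi(y)$ otherwise. This atom says:
\begin{quote}
Suppose that $s$ passes the tests, and that $s$ and all its variants on $U$
are dead. Change the released variables and $U$ arbitrarily, and then move the
value of each $y$ to $\pi(y)$. The result is dead.
\end{quote}
We add the atoms of the following instructions to $\Sigma$. Unless stated
otherwise, $U=\emptyset$. Swapping a flag with itself does nothing.
\begin{enumerate}[label=(R\arabic*),align=left]
\item For each flag $F$, two instructions with $\pi=\id$. One tests $F^2=0$,
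and the other tests $F^2=F^1$.
\item For each rule $(q_1,i,\varepsilon,\varepsilon',q_2)$: test $q_1^2=0$ and
$(i,\varepsilon)^2=0$, swap the flags $q_1,q_2$, and swap the flags
$(i,\varepsilon),(i,\varepsilon')$.
\item For each rule $\rho=(q_1,q_2,q_3)$, three instructions. The first tests
$q_1^2=0$ and swaps $q_1$ with $\rho$ and $z$ with $g$. The second tests
$q_2^2=0$ and swaps $q_2$ with $\rho$ and $o$ with $g$. The third has
$U=\{g\}$, tests $\rho^2=0$ and swaps $\rho$ with $q_3$.
\item For each state $q$, auxiliary or not, four instructions that test
$q^2=0$ and swap $q$ with $q_\acc$. In addition, the first tests $z=1$ and
swaps $z$ with $g$, the second tests $o=0$ and swaps $o$ with $g$, the third
tests $g=z$, and the fourth tests $g=o$.
\end{enumerate}
All right-hand sides in $\Sigma$ consist of distinct variables, so $D^V$ is a
model.

On legal assignments, the instructions act as follows. (R1) changes the second
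variable of a flag that is on, and does nothing else. (R2) turns
$[q_1,\mu,01{*}]$ into $[q_2,\mu',01{*}]$ when the rule applies. The first two
instructions of (R3) turn $[q_1,\mu,01{*}]$ into $[\rho,\mu,{*}10]$ and
$[q_2,\mu,01{*}]$ into $[\rho,\mu,0{*}1]$. The patterns ${*}10$ and $0{*}1$
together cover $01{*}$, but neither contains two triples that differ only in
$g$. The third instruction turns $[\rho,\mu,01{*}]$ into $[q_3,\mu,01{*}]$.
Finally, the additional tests of (R4) are passed precisely by the legal values
$110$, $001$, $010$ and $011$ of $zog$, respectively. In each case the result
is the pattern $01{*}$.

\smallskip\noindent\emph{Correctness.}
Suppose that a nonempty model has a dead assignment. It is legal, so (R1) and
(R4) make an entire cube $[q_\acc,\mu,01{*}]$ dead. By (R2), this holds for
every $\mu$. By induction with (R2) and (R3), the cube $[q,\mu,01{*}]$ is dead
for every accepted $(q,\mu)$. The goal cube is required, so the goal is not
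accepted.

Conversely, suppose that the goal is not accepted. Declare $[q,\mu,01{*}]$
dead for every accepted $(q,\mu)$. For each rule $\rho=(q_1,q_2,q_3)$, declare
$[\rho,\mu,{*}10]$ dead if $(q_1,\mu)$ is accepted, and $[\rho,\mu,0{*}1]$
dead if $(q_2,\mu)$ is accepted. This set is nonempty and avoids the required
cubes. By the description above, it is closed under all instructions. In
particular, the third instruction of (R3) applies only when both $(q_1,\mu)$
and $(q_2,\mu)$ are accepted. Its complement is a nonempty model other than
$D^V$.
\qed\end{proof}

\begin{theorem}[Complexity]\label{exp}
Given $V$ and a set $\Sigma$ of atoms with Boolean constants over $V$,
deciding whether $\Sigma$ has a Boolean Armstrong team is EXPTIME-complete.
\end{theorem}

\begin{proof}
An assignment $s$ lies in every nonempty model exactly if the team
$T_{\{s\}}$ from the proof of \Cref{upper} is empty. So we can compute the
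candidate of \Cref{unique} and check it in exponential time.

For hardness, take $\Sigma$ from \Cref{full} and a new variable $r$. Let
$\Sigma'$ consist of the atoms $ur\subseteq vr$ for $u\subseteq v\in\Sigma$,
the atoms $\bot\subseteq r$ and $\top\subseteq r$, and the atoms
$x[\beta]\subseteq x$ for all $\beta$ defined on one variable of $V$. View a
team over $V\cup\{r\}$ as a pair $(T_0,T_1)$ of teams over $V$, according to
the value of $r$. The nonempty models of $\Sigma'$ are the pairs of nonempty
models of $\Sigma$ with $T_0\cup T_1=D^V$.

If the goal is accepted, $\Sigma'$ has exactly one nonempty model, which is
then an Armstrong team. Otherwise, $\Sigma$ has a nonempty model $T\neq D^V$.
Both $(T,D^V)$ and $(D^V,T)$ are models of $\Sigma'$, but no subteam of their
intersection $(T,T)$ is a nonempty model. By \Cref{unique}, $\Sigma'$ has no
Armstrong team.
\qed\end{proof}

In \Cref{full}, an assignment $s\in[q_\acc,\mu,01{*}]$ satisfies
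$\Sigma\models_2x[s]\subseteq x$ exactly if the goal is accepted. So, in line
with \Cref{rem H}, the PSPACE bound stated in \cite{H} for atoms with constants
does not apply to $\models_2$ unless PSPACE equals EXPTIME.

\section{Conclusion and future work}\label{sec conc}

For atoms of unbounded arity and a fixed number $d\geq2$ of values, we have
shown the following.
\begin{enumerate}[label=$\bullet$]
\item The largest number of teams needed in an Armstrong basis over $N$
variables is $(d+1)^N$ up to a polynomial factor, and almost no set of atoms,
up to equivalence, has an Armstrong team.
\item The existence of an Armstrong team is NEXPTIME-complete, with or without
repetitions.
\item For $d=2$ and atoms with constants, an Armstrong team is unique if it
exists, and its existence is EXPTIME-complete.
\end{enumerate}

We have not determined the polynomial factor in \Cref{size}, and it may differ
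between the three classes. The set used there has exponential size. Applying
\Cref{reduction} to complete graphs gives sets of polynomial size that need
$2^{N^{\Omega(1)}}$ teams, and it is open whether such sets can come close to
$(d+1)^N$.

Both questions can also be asked when the assumptions and the atoms to be
refuted have bounded arity. Our constructions do not apply in that setting.

\begin{thebibliography}{99}
\bibitem{ACKT}
Alexe, B., ten Cate, B., Kolaitis, P.G., Tan, W.C.: Characterizing schema
mappings via data examples. ACM Trans. Database Syst. \textbf{36}(4) (2011)

\bibitem{BDFS}
Beeri, C., Dowd, M., Fagin, R., Statman, R.: On the structure of Armstrong
relations for functional dependencies. J. ACM \textbf{31}(1), 30--46 (1984)

\bibitem{CFP}
Casanova, M.A., Fagin, R., Papadimitriou, C.H.: Inclusion dependencies and
their interaction with functional dependencies. J. Comput. Syst. Sci.
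\textbf{28}(1), 29--59 (1984)

\bibitem{CKS}
Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM
\textbf{28}(1), 114--133 (1981)

\bibitem{CZZ}
Chee, Y.M., Zhang, H., Zhang, X.: Complexity of dependencies in bounded
domains, Armstrong codes, and generalizations. arXiv:1906.06070

\bibitem{FV}
Fagin, R., Vardi, M.Y.: Armstrong databases for functional and inclusion
dependencies. Inf. Process. Lett. \textbf{16}(1), 13--19 (1983)

\bibitem{Galliani}
Galliani, P.: Inclusion and exclusion dependencies in team semantics -- on
some logics of imperfect information. Ann. Pure Appl. Logic \textbf{163}(1),
68--84 (2012)

\bibitem{GH}
Galliani, P., Hella, L.: Inclusion logic and fixed point logic. In: CSL 2013.
arXiv:1304.4267

\bibitem{H}
H\"aggblom, M.: Inclusion with repetitions and Boolean constants --
implication problems revisited (2025). arXiv:2503.20647

\bibitem{HKMV}
Hella, L., Kuusisto, A., Meier, A., Vollmer, H.: Satisfiability of modal
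inclusion logic: lax and strict semantics. arXiv:1504.06409

\bibitem{KP}
Kolaitis, P.G., Papadimitriou, C.H.: Why not negation by fixpoint? J. Comput.
Syst. Sci. \textbf{43}(1), 125--144 (1991)

\bibitem{MFB}
Ma, S., Fan, W., Bravo, L.: Extending inclusion dependencies with conditions.
Theor. Comput. Sci. \textbf{515}, 64--95 (2014)

\bibitem{MR}
Mannila, H., R\"aih\"a, K.J.: Design by example: an application of Armstrong
relations. J. Comput. Syst. Sci. \textbf{33}(2), 126--141 (1986)

\bibitem{PY}
Papadimitriou, C.H., Yannakakis, M.: A note on succinct representations of
graphs. Inf. Control \textbf{71}(3), 181--185 (1986)

\bibitem{SS}
Sali, A., Sz\'ekely, L.: On the existence of Armstrong instances with bounded
domains. In: FoIKS 2008. LNCS, vol. 4932, pp. 151--157. Springer (2008)

\bibitem{Y}
Yannakakis, M.: The complexity of the partial order dimension problem. SIAM J.
Algebraic Discrete Methods \textbf{3}(3), 351--358 (1982)
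\end{thebibliography}

\end{document}
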